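\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\RNN}{\mathcal{RNN}}
\newcommand{\bn}{\mathbf{n}}

\title{An Elementary Proof of the Approximation and Regression Bounds for Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiao, Wang and Yan proved that one ReLU recurrent neural network (RNN) of width $O(J\log J)$ and depth $O(I\log I)$ can approximate a sequence of past-dependent $\gamma$-H\"older functions, with error $O((JI)^{-2\gamma/(d_xt)})$ at every time step $t$. We give a short proof of this theorem that quotes no result on network approximation. The recurrent part is a single shift register with a counter. The feedforward part is built from a ramp and a sawtooth. The proof gives smaller explicit constants and needs no lower bounds on $I$ and $J$. We also give a short derivation of their convergence rates for least squares regression with $\beta$-mixing data, and obtain a faster rate under algebraic mixing.
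\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) reads a sequence one token at a time and uses the same weights at every step. Its output at time $t$ is therefore a function of the first $t$ tokens. Song et al.\ \cite{song} showed that deep narrow RNNs can approximate every continuous map with this property. Jiao, Wang and Yan \cite{jwy} obtained explicit rates in terms of width and depth for H\"older targets. They applied these rates to regression with dependent observations. Cai et al.\ \cite{cai} have since developed a related theory for RNNs with block diagonal recurrence.

The approximation proof in \cite{jwy} has two parts. The first reduces the problem to feedforward neural networks (FNNs). Following \cite{song}, it introduces modified recurrent layers, produces linear functions of the past by inverting a matrix of binomial coefficients, and converts the modified layers back to ordinary ones. It then joins the time steps by approximate multiplication. The second part is an FNN approximation theorem quoted from \cite{jslh}, which rests on the point-fitting and bit-extraction constructions of \cite{lu}. For sequences of length one an RNN is an FNN, so a complete proof must contain a theorem of this kind. Later FNN constructions \cite{yang,nagler} improve the logarithmic factors through more refined encodings.

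In this paper we simplify both parts, and also the statistical argument that follows them.

\subsection{Contributions}

We answer two questions.
\begin{enumerate}
\item[Q1.] \textit{How little machinery suffices for the approximation theorem of \cite{jwy}, including its explicit constants?}
\item[Q2.] \textit{Do the regression rates admit an equally direct proof?}
\end{enumerate}

\begin{itemize}
\item We show that one RNN can evaluate a different FNN at each time step, with no error and with only two extra layers (Proposition~\ref{prop:sim}). This half-page argument replaces the entire first part of the original proof.

\item We prove the required FNN bound from Taylor's formula. The Taylor coefficients are stored along orbits of a sawtooth map and are read by iterating that map. No bits are extracted or reassembled, and no point-fitting theorem is needed. The result is a self-contained proof of the approximation theorem (Theorem~\ref{thm:approx}).

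\item We derive the regression rates (Theorem~\ref{thm:reg}) by applying one maximal inequality twice. Dependence is handled directly from the definition of $\beta$-mixing. The outside results used here are Sauer's lemma and the pseudo-dimension bound of \cite{bhlm}; the latter is also used in \cite{jwy}.
\end{itemize}

Most of the individual devices have precedents, which we identify after the statements. Our contribution is the short argument obtained by combining them.

\subsection{Organization}

Section~\ref{sec:results} gives the definitions and results. Sections~\ref{sec:sim}, \ref{sec:approx} and~\ref{sec:reg} prove the simulation, approximation and regression statements, and Section~\ref{sec:conc} concludes. The appendix proves four small network lemmas and the oracle inequality.

\section{Summary of Results}\label{sec:results}

We write $\|\cdot\|$ for the Euclidean norm and $\sigma(z)=\max\{z,0\}$. Scalar functions act on vectors coordinatewise. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on the sample size or the network size. An input is a sequence $X=(x[1],\dots,x[N])\in[0,1]^{d_x\times N}$, its prefix of length $t$ is $x[1:t]$, and $D=d_xN$.

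\subsection{Recurrent neural networks}

We use the architecture of \cite{jwy}. A network $\cN\in\RNN_{d_x,d_y}(W,L)$ has hidden states $h_l[t]\in\R^W$ and computes
\[
h_0[t]=Px[t],\qquad h_l[t]=\sigma\bigl(A_lh_l[t-1]+B_lh_{l-1}[t]+c_l\bigr),\qquad \cN(X)[t]=Qh_L[t]\in\R^{d_y}
\]
for $1\le l\le L$ and $1\le t\le N$, starting from $h_l[0]=0$. A layer with $A_l=0$ acts on each time step separately.

An FNN has \emph{size} $(w,\ell)$ if it consists of $\ell\ge1$ hidden layers, each with at most $w$ ReLU neurons, followed by an affine map. We use the following rules without comment.
\begin{itemize}
\item Depths add under composition, and widths add when networks run in parallel.
\item A quantity $z$ with $|z|\le C$ can be \emph{carried} through a layer by one neuron, since $z=\sigma(z+C)-C$.
\item An FNN or RNN can be enlarged by zero neurons and by identity layers, since ReLU outputs are nonnegative.
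\end{itemize}

\subsection{Exact simulation of FNNs by RNNs}

\begin{proposition}\label{prop:sim}
For $1\le t\le N$, let $\Phi_t:\R^{d_x\times t}\to\R^{d_y}$ be an FNN of size $(w_t,\ell)$. Put $W=1+\max\{D,\,4Nd_y,\,\sum_t w_t\}$. There is $\cN\in\RNN_{d_x,d_y}(W,\ell+2)$ such that
\[
\cN(X)[t]=\Phi_t(x[1:t])\qquad\text{for all }X\in[0,1]^{d_x\times N}\text{ and }1\le t\le N.
\]
\end{proposition}

The proof, in Section~\ref{sec:sim}, stores the past in a shift register and selects an output with a clock. Both devices are classical. Hutter, G\"ul and B\"olcskei \cite[Section 2]{hgb} used them in ReLU RNNs to realize linear time-varying systems.

\subsection{Approximation of past-dependent functions}

\begin{definition}[H\"older class]
Write $\gamma=r+\omega$ with an integer $r\ge0$ and $0<\omega\le1$. The class $\mathcal H^\gamma_d(K)$ consists of the functions $f\in C^r([0,1]^d)$ with
\[
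\sum_{|\bn|\le r}\|\partial^{\bn}f\|_\infty+\sum_{|\bn|=r}\sup_{x\ne y}\frac{|\partial^{\bn}f(x)-\partial^{\bn}f(y)|}{\|x-y\|^\omega}\le K,
\]
where $\bn$ is a multi-index of order $|\bn|$.
\end{definition}

\begin{theorem}\label{thm:approx}
For $1\le t\le N$, let $f^{(t)}:[0,1]^{d_x\times t}\to\R^{d_y}$ have all its coordinates in $\mathcal H^\gamma_{d_xt}(K)$. For all positive integers $I,J$ there is $\cN\in\RNN_{d_x,d_y}(W,L)$ with
\[
W=49(r+1)\,2^{D}D^{r+2}d_y\,J,\qquad L=12(r+1)^2I\lceil\log_2(2I)\rceil+2D,
\]
such that, for every $1\le t\le N$,
\[
\sup_{X\in[0,1]^{d_x\times N}}\bigl\|\cN(X)[t]-f^{(t)}(x[1:t])\bigr\|_\infty\le 2K\sqrt{d_xt}\,(JI)^{-2\gamma/(d_xt)}.
\]
\end{theorem}

The theorem in \cite[Section 2.3]{jwy} assumes $I\ge\lceil4\gamma/d_x\rceil$ and $J\ge\lceil e^{2\gamma/d_x}\rceil$. With $\bar r=\lfloor\gamma\rfloor\ge r$, its width, depth and error prefactor are
\begin{gather*}
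153(\bar r+1)^23^DD^{\bar r+2}d_yJ\lceil\log_2(8J)\rceil,\qquad 43(\bar r+1)^2I\lceil\log_2(8I)\rceil+6D,\\
24NK^2+19K(\bar r+1)^2D^{\bar r+(\gamma\vee1)/2}.
\end{gather*}
Each exceeds its counterpart above, so Theorem~\ref{thm:approx} implies that theorem in full. If one quotes \cite[Corollary 3.1]{jslh}, as \cite{jwy} does, then Proposition~\ref{prop:sim} alone gives the original statement. Section~\ref{sec:approx} makes that citation unnecessary.

We follow the usual local Taylor scheme \cite{yarotsky,lu}. Multiplication by iterated sawtooth maps is due to Yarotsky \cite{yarotsky}, building on Telgarsky \cite{telgarsky}, and a wide version appears in \cite{lu}. Packing many values into one weight goes back to \cite{bmm}. Tent maps are used to extract bits in \cite{vys}, and data are fitted by an orbit of a chaotic map in \cite{piantadosi}. Medians were used to repair errors near cell boundaries in \cite{lu}, and versions with $O(d)$ copies appear in \cite{siegel,hong,nagler}. We claim no new rate for FNNs: the bounds of \cite{yang,nagler} are sharper by logarithmic factors.

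\subsection{Regression with mixing covariates}

Let $(x_t)$ be a stationary sequence in $[0,1]^{d_x}$, and let $\Pi$ be the law of the window $S_t=(x_{t-N+1},\dots,x_t)$. We observe
\[
y_t=f^*(S_t)+\varepsilon_t,\qquad N\le t\le n,
\]
where $f^*\in\mathcal H^\gamma_D(K)$. There are $m=n-N+1$ observations. Given the covariates, the noise vector $\varepsilon$ is assumed to be $\nu$-sub-Gaussian:
\begin{equation}\label{eq:subg}
\E\bigl[e^{\langle u,\varepsilon\rangle}\bigm|x_1,\dots,x_n\bigr]\le e^{\nu^2\|u\|^2/2}\qquad(u\in\R^m).
\end{equation}
This holds for independent sub-Gaussian errors that are independent of the covariates. It is the form of the noise assumption used in \cite[Appendix A.8, Step 3]{jwy}.

\begin{definition}[$\beta$-mixing coefficient]
For $k\ge1$, let $\beta(k)=\E\sup_A|\mathbb P(A\mid x_j,\,j\le0)-\mathbb P(A)|$, where $A$ ranges over the events determined by $(x_j)_{j\ge k}$.
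\end{definition}

Let $\cT_K$ denote truncation to $[-K,K]$, and put $\cV=\{X\mapsto\cN(X)[N]:\cN\in\RNN_{d_x,1}(W,L)\}$. The estimator $\hat f$ is a measurable minimizer of $\sum_{t=N}^n(\cT_Kf(S_t)-y_t)^2$ over $f\in\cV$.

\begin{theorem}\label{thm:reg}
Fix $0\le\alpha\le a<1/2$, and let $W\asymp n^\alpha\log n$ and $L\asymp n^{a-\alpha}\log n$. Then
\[
\E\|\cT_K\hat f-f^*\|_{L^2(\Pi)}^2\lesssim n^{-4\gamma a/D}+\Delta_n(\log n)^6,
\]
where, for constants $\beta_0,\beta_1,\kappa>0$,
\begin{enumerate}
\item[(i)] $\Delta_n=n^{-(1-2a)}(\log n)^{1/\kappa}$ if $\beta(k)\le\beta_0\exp(-\beta_1k^\kappa)$ for all $k$;
\item[(ii)] $\Delta_n=n^{-(1-2a)\kappa/(\kappa+1)}$ if $\beta(k)\le\beta_0k^{-\kappa}$ for all $k$;
\item[(iii)] $\Delta_n=n^{-(1-2a)}$ if the $x_t$ are i.i.d.
\end{enumerate}
\end{theorem}

This contains all three cases of the theorem in \cite[Section 2.5]{jwy}. In (i) and (iii), their choice $a=D/(2D+4\gamma)$ gives the rate $n^{-2\gamma/(D+2\gamma)}$ with the same logarithmic factors. In (ii), their choice is $a=\kappa D/(2\Lambda)$ with $\Lambda=(\kappa+1)D+(2\kappa+4)\gamma$. Then $1-2a\ge2(\kappa+1)\gamma/\Lambda$, and we recover their bound $n^{-2\kappa\gamma/\Lambda}(\log n)^6$.

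The same calculation works with the smaller value $\Lambda=\kappa D+2(\kappa+1)\gamma$, which gives a faster rate in (ii). This better exponent is known for FNN estimators \cite{padilla}; see also \cite{pr}.

\section{Proof of Proposition \ref{prop:sim}}\label{sec:sim}

The \emph{ramp} $\rho(z)=\sigma(z)-\sigma(z-1)$ clips $z$ to $[0,1]$. Define the \emph{gate} $G(v,j)=\rho(v+j)-\rho(j)$, which uses four neurons in one layer. For $v\in[0,1]$ and an integer $j$,
\begin{equation}\label{eq:gate}
G(v,j)=\begin{cases}v,&j=0,\\0,&j\ne0.\end{cases}
\end{equation}
Indeed, both ramps equal $1$ if $j\ge1$, and both vanish if $j\le-1$.

\begin{proof}[Proof of Proposition \ref{prop:sim}]
Set $x[t]=0$ for $t\le0$, and consider
\[
h[t]=(x[t],\,x[t-1],\,\dots,\,x[t-N+1],\,t)\in\R^{D+1}.
\]
We have $h[0]=0$. To get $h[t]$ from $h[t-1]$, shift the blocks, insert $x[t]$, and add $1$ to the last coordinate. This update is affine and its result is nonnegative, so $\sigma$ leaves it unchanged. Hence the first recurrent layer can compute $h[t]$.

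All later layers have $A_l=0$. The next $\ell$ layers carry the counter $t$ and run $\Phi_1,\dots,\Phi_N$ in parallel, with $\Phi_\tau$ reading $(x[t-\tau+1],\dots,x[t])$ from $h[t]$. Call its output $z_\tau[t]$. By compactness there is $C>0$ with $\|z_\tau[t]\|_\infty\le C$ for all $X,\tau,t$. By \eqref{eq:gate},
\[
2C\sum_{\tau=1}^N G\Bigl(\frac{z_\tau[t]+C}{2C},\,t-\tau\Bigr)-C=z_t[t]=\Phi_t(x[1:t]).
\]
The last layer holds the $4Nd_y$ gate neurons and one neuron equal to $1$. The left side is a linear function of that layer, and we take this function as $Q$.
\end{proof}

\section{Proof of Theorem \ref{thm:approx}}\label{sec:approx}

To evaluate a local Taylor polynomial, a network must find a nearby grid point, look up the coefficients, and multiply. The first three lemmas do this, and the fourth deals with cell boundaries. They are proved in Appendices~\ref{app:floor}--\ref{app:median}. In all of them, $b\ge2$ and $I,\lambda,d\ge1$ are integers.

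\begin{lemma}[Floor]\label{lem:floor}
For $0<\delta<1$, an FNN of size $(2b+3,2I)$ computes $\lfloor z\rfloor$ for all $z\in[0,(bI)^2)$ whose fractional part is at most $1-\delta$.
\end{lemma}

\begin{lemma}[Table]\label{lem:table}
Given numbers $v_k\in[0,1]$ for $0\le k<(bI)^2$, there is an FNN $T$ of size $(7b,(\lambda+6)I)$ with $T(k)\in[0,1]$ and $|T(k)-v_k|\le b^{-\lambda}$ for all these $k$.
\end{lemma}

\begin{lemma}[Product]\label{lem:prod}
There is an FNN of size $(2b+2,\lambda)$ that maps each $(u,v)\in[-1,1]^2$ to a number in $[-1,1]$ within $b^{-2\lambda}$ of $uv$.
\end{lemma}

\begin{lemma}[Median]\label{lem:median}
For $C>0$, an FNN of size $(4d+2,2d)$ computes the median of $2d+1$ numbers in $[-C,C]$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
By scaling, assume $K=1$. We first approximate a single $f\in\mathcal H^\gamma_d(1)$ by an FNN. Put
\[
\eta=(JI)^{-2\gamma/d},\qquad M=\lceil(JI)^{2/d}\rceil,\qquad b=2^dJ,\qquad\lambda=2(r+1)\lceil\log_2(2I)\rceil.
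\]
The number of multi-indices of order at most $r$ is $\mu=\binom{d+r}{r}\le\min\{(r+1)d^r,2^{d+r}\}$. Since $M+1\le3(JI)^{2/d}$ and $b^\lambda\ge(bI)^{2(r+1)}\ge4^{d(r+1)}/\eta$, we have
\begin{equation}\label{eq:params}
(M+1)^d\le(bI)^2,\qquad \mu(r+2)b^{-\lambda}\le\eta.
\end{equation}

$\bullet$ Step 1: one grid. Let $\delta=1/(2d+1)$, and fix a shift $\tau\in\{0,\delta,\dots,2d\delta\}$. For $x\in[0,1]^d$, put $j_i=\lfloor Mx_i+\tau\rfloor\in\{0,\dots,M\}$ and $u=x-j/M$. Then $\|u\|_\infty\le1/M$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Bigl|f(x)-\sum_{|\bn|\le r}c_{\bn}(j)\,u^{\bn}\Bigr|\le\|u\|_\infty^r\|u\|^\omega\le\sqrt d\,\eta,\qquad c_{\bn}(j)=\frac{\partial^{\bn}f(j/M)}{\bn!}\in[-1,1].
\end{equation}
Call $\tau$ \emph{good} for $x$ if every $Mx_i+\tau$ has fractional part at most $1-\delta$. We build a network $\Psi_\tau$ that acts as follows on such $x$.
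\begin{enumerate}
\item It computes $j$, and hence $u$, by $d$ copies of Lemma~\ref{lem:floor}.
\item It forms the index $k=\sum_ij_i(M+1)^{i-1}<(bI)^2$. For each $\bn$, it applies Lemma~\ref{lem:table} to the table of values $(1+c_{\bn}(j))/2$. This yields a number in $[-1,1]$ within $2b^{-\lambda}$ of $c_{\bn}(j)$.
\item It multiplies this number by the factors of $u^{\bn}$, one at a time, using Lemma~\ref{lem:prod}. It then sums over $\bn$.
\end{enumerate}
The factors lie in $[-1,1]$, so they do not amplify earlier errors. Each of the $\mu$ terms therefore has error at most $(r+2)b^{-\lambda}$. By \eqref{eq:params} and \eqref{eq:taylor},
\begin{equation}\label{eq:good}
|\Psi_\tau(x)-f(x)|\le2\sqrt d\,\eta\qquad\text{whenever $\tau$ is good for $x$.}
\end{equation}
With $d$ neurons to carry $x$ or $u$, the three stages have widths $d(2b+4)$, $7b\mu+d$ and $(2b+2)\mu+d$. So $\Psi_\tau$ has size $(8d\mu b,\ (\lambda+8)I+r\lambda)$.

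$\bullet$ Step 2: all grids. Fix $x$ and a coordinate $i$. As $\tau$ varies, the numbers $Mx_i+\tau$ are spaced $\delta$ apart modulo $1$. At most one of them has fractional part in $(1-\delta,1)$. Thus at least $d+1$ of the $2d+1$ shifts are good for $x$. By \eqref{eq:good}, the median of the values $\Psi_\tau(x)$ is within $2\sqrt d\,\eta$ of $f(x)$, for every $x\in[0,1]^d$.

The $\Psi_\tau$ are continuous, hence bounded on the cube, so Lemma~\ref{lem:median} computes this median. The resulting FNN has width at most $24d^2\mu b$ and depth at most $(r+1)\lambda I+8I+2d$. It therefore fits in size
\[
\bigl(24(r+1)2^dd^{r+2}J,\ \ 10(r+1)^2I\lceil\log_2(8^{1/3}I)\rceil+2d\bigr),
\]
that is, its depth is at most $10(r+1)^2I\lceil\log_2(2I)\rceil+2d$.

$\bullet$ Step 3: all time steps. Apply this construction, with $d=d_xt$, to each coordinate of $f^{(t)}$. We obtain FNNs $\Phi_t$ of width $w_t=24(r+1)2^{d_xt}D^{r+2}d_yJ$ and common depth $L-2$. Since $\sum_t2^{d_xt}\le2^{D+1}$,
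\[
\max\{D,4Nd_y\}\le\sum_tw_t\le W-1.
\]
Proposition~\ref{prop:sim} now gives the required RNN.
\end{proof}

\section{Proof of Theorem \ref{thm:reg}}\label{sec:reg}

The pseudo-dimension $\operatorname{Pdim}(\cV)$ is the VC dimension of the family of sets $\{(z,c):f(z)>c\}$, $f\in\cV$. The following bound is proved in Appendix~\ref{app:oracle}.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Let $H=\operatorname{Pdim}(\cV)\log(4n^2+1)$. For every $f\in\cV$ and every integer $q$ with $N\le q\le m$,
\begin{align*}
\E\|\cT_K\hat f-f^*\|^2_{L^2(\Pi)}\le{}&12\|\cT_Kf-f^*\|^2_{L^2(\Pi)}+\frac{(48\nu^2+32K^2q)H}{m}\\
&+12K^2\beta(q-N+1)+\frac{52K^2+24K\nu}{n}.
\end{align*}
\end{theorem}

Like \cite{jwy}, we use offset symmetrization \cite{lrs} and widely spaced subsamples \cite{yu,km}. We round the function class once, which removes the need for covers that depend on the data. We also charge each dependent observation only for its own effect on an average, as in coupling arguments for mixing sequences \cite{viennet,kfk}. This saves a factor of order $n/q$ in the dependence term of \cite{jwy}.

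\begin{proof}[Proof of Theorem \ref{thm:reg}]
The risk is at most $4K^2$, so we may assume that $n$ is large. Take $J=\lceil n^\alpha\rceil$ and $I=\lceil cn^{a-\alpha}\rceil$, and apply Theorem~\ref{thm:approx} with $f^{(N)}=f^*$ and $f^{(t)}=0$ for $t<N$. If the constant $c>0$ is small enough, the network fits within width $W$ and depth $L$. Hence some $f\in\cV$ satisfies $\|\cT_Kf-f^*\|_\infty^2\lesssim n^{-4\gamma a/D}$.

By \cite[Theorem 7]{bhlm}, a feedforward ReLU architecture with $p$ parameters and $\ell$ layers has pseudo-dimension $O(p\ell\log p)$. Connections that skip layers are allowed. Unroll the RNN by placing $h_l[t]$ in layer $l+t-1$, and let the weights at different times vary independently. This gives an architecture containing $\cV$, with $p\lesssim W^2L$ and $\ell=L+N$. Thus
\[
H\lesssim W^2L^2\log(WL)\log n\lesssim n^{2a}(\log n)^6.
\]
Theorem~\ref{thm:oracle} bounds the risk by a constant times
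\[
n^{-4\gamma a/D}+q\,n^{2a-1}(\log n)^6+\beta(q-N+1).
\]
Choose $q=N+\lceil(\beta_1^{-1}\log n)^{1/\kappa}\rceil$ in case (i), $q=N+\lceil n^{(1-2a)/(\kappa+1)}\rceil$ in case (ii), and $q=N$ in case (iii), where $\beta(1)=0$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The approximation theorem of \cite{jwy} needs recurrence only to remember the input and count time. The rest follows from Taylor's formula and a few identities for ramps and sawtooth maps. Because Proposition~\ref{prop:sim} is exact, it also transfers other FNN bounds to simultaneous approximation by RNNs, including the sharper ones in \cite{yang,nagler}. As in \cite{jwy}, we place no restriction on the magnitude or precision of the weights.

\appendix

\section{Proofs}

Let $s:[0,1]\to[0,1]$ be the \emph{sawtooth} that interpolates the values $s(i/b)=i\bmod2$, $0\le i\le b$, linearly. Write $s^k$ for its $k$-th iterate. Every continuous piecewise linear function on $[0,1]$ with knots $i/b$ is an affine function of the $b$ neurons $\sigma(z-i/b)$, $0\le i<b$. In particular, $s^\lambda$ has size $(b,\lambda)$.

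\subsection{Proof of Lemma \ref{lem:floor}}\label{app:floor}

For the stated $z$ and any integer $k$, either $z\ge k$ or $z\le k-\delta$. Hence $\mathbf 1\{z\ge k\}=\rho(1+(z-k)/\delta)$. Compute in turn
\[
p=\sum_{i=1}^{bI}\mathbf 1\{z\ge bIi\}=\Bigl\lfloor\frac z{bI}\Bigr\rfloor,\qquad\lfloor z\rfloor=bIp+\sum_{i=1}^{bI}\mathbf 1\{z\ge bIp+i\}.
\]
Each sum takes $I$ layers with $b$ ramps per layer. Three more neurons carry $z$, $p$ and the running sum.\qed

\subsection{Proof of Lemma \ref{lem:table}}\label{app:table}

The map $U=s^\lambda$ sends each interval $[ib^{-\lambda},(i+1)b^{-\lambda}]$, $0\le i<b^\lambda$, onto $[0,1]$. So every point of $[0,1]$ has a preimage within $b^{-\lambda}$ of any prescribed point of $[0,1]$. Write
\[
k=bIp+Ij+l,\qquad0\le p<bI,\quad0\le j<b,\quad0\le l<I.
\]
For each $(p,j)$, start from $v_{bIp+Ij+I-1}$ and choose preimages backwards. This gives $\theta_{p,j}\in[0,1]$ with
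\[
|U^l(\theta_{p,j})-v_{bIp+Ij+l}|\le b^{-\lambda}\qquad(0\le l<I).
\]
It remains to compute $T(k)=U^l(\theta_{p,j})$.

Two uses of Lemma~\ref{lem:floor} with $\delta=1/(bI)$ give $p=\lfloor k/(bI)\rfloor$ and $j=\lfloor(k-bIp)/I\rfloor$, and hence $l$. This takes size $(2b+5,4I)$. By \eqref{eq:gate},
\[
\theta_{p,j}=\sum_{p'=0}^{bI-1}G(\theta_{p',j},\,p-p'),\qquad T(k)=\sum_{l'=0}^{I-1}G\bigl(U^{l'}(\theta_{p,j}),\,l-l'\bigr).
\]
For the first sum, use one layer to compute the $b$ numbers $\sigma(j-i)$, $0\le i<b$. Every function on $\{0,\dots,b-1\}$, including each $j\mapsto\theta_{p',j}$, is affine in these numbers. Then evaluate $b$ gates per layer, while carrying these numbers, $p$, $l$ and the running sum. This takes size $(5b+3,I+1)$.

For the second sum, iterate $U$ and evaluate one gate at the start of each iteration, while carrying $l$ and the running sum. This takes size $(b+6,\lambda I)$. The three stages together fit in size $(7b,(\lambda+6)I)$.\qed

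\subsection{Proof of Lemma \ref{lem:prod}}\label{app:prod}

Let $\varphi(z)=z(1-z)$, and let $\psi$ be its piecewise linear interpolant at the knots $i/b$. Between $i/b$ and $(i+1)/b$,
\[
\varphi(z)-\psi(z)=\Bigl(z-\frac ib\Bigr)\Bigl(\frac{i+1}b-z\Bigr)=b^{-2}\varphi(s(z)).
\]
Iterating this identity gives
\[
\varphi_\lambda:=\sum_{k=0}^{\lambda-1}b^{-2k}\,\psi\circ s^k=\varphi-b^{-2\lambda}\,\varphi\circ s^\lambda.
\]
On $[0,1]$ we thus have $0\le\varphi_\lambda\le1/4$ and $0\le\varphi-\varphi_\lambda\le b^{-2\lambda}/4$. Since $\psi$ and $s$ use the same neurons, $\varphi_\lambda$ has size $(b+1,\lambda)$. Now replace $\varphi$ by $\varphi_\lambda$ in the identity $uv=4\varphi(\frac{2+u-v}4)-4\varphi(\frac{2+u+v}4)$.\qed

\subsection{Proof of Lemma \ref{lem:median}}\label{app:median}

We use insertion sort. Suppose $a_1\le\dots\le a_i$ are already sorted, and put $a_0=-C$ and $a_{i+1}=C$. After a new number $v$ is inserted, the $k$-th entry is $v$ clipped to $[a_{k-1},a_k]$, which equals
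\[
a_{k-1}+\sigma(v-a_{k-1})-\sigma(v-a_k),\qquad1\le k\le i+1.
\]
So each of the $2d$ insertions takes one layer. That layer has $i+2\le2d+2$ neurons $\sigma(v-a_k)$ and carries the $2d$ numbers other than $v$.\qed

\subsection{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

If a random vector $\xi$ is $\nu$-sub-Gaussian, $\mathcal U$ is a finite set of vectors and $c>0$, then
\begin{equation}\label{eq:max}
\E\max_{u\in\mathcal U}\bigl(c\langle\xi,u\rangle-\|u\|^2\bigr)\le\tfrac12c^2\nu^2\log|\mathcal U|.
\end{equation}
Indeed, each variable $Y_u$ in the maximum satisfies $\E e^{\theta Y_u}\le1$ for $\theta=2/(c^2\nu^2)$. Jensen's inequality then gives $\exp(\theta\,\E\max_uY_u)\le|\mathcal U|$.

$\bullet$ Step 1: rounding. Put $\delta=K/n$. For $f\in\cV$, let $e_f=\cT_Kf-f^*$ and $g_f=\delta\lceil e_f/\delta\rceil$. Both take values in $[-2K,2K]$, and
\begin{equation}\label{eq:round}
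|e_f-g_f|\le\delta,\qquad|e_f^2-g_f^2|\le4K\delta.
\end{equation}
The value $g_f(z)$ is determined by the $4n$ tests $e_f(z)>j\delta$, $-2n\le j<2n$. Each test either does not depend on $f$ or has the form $f(z)>c$. Sauer's lemma \cite{sauer} says that a family of VC dimension $p$ cuts out at most $(k+1)^p$ subsets of any $k$ points. Hence the functions $g_f$ have at most $e^H$ distinct restrictions to any set of at most $n$ points.

$\bullet$ Step 2: the error on the sample. Write $\hat e=e_{\hat f}$ and $\hat g=g_{\hat f}$. In Euclidean norms and inner products, identify a function with its vector of values at $S_N,\dots,S_n$. Since $\hat f$ is a minimizer,
\[
\|\hat e\|^2-2\langle\varepsilon,\hat e\rangle\le\|e_f\|^2-2\langle\varepsilon,e_f\rangle.
\]
By \eqref{eq:subg}, the noise is conditionally centered and $\E|\varepsilon_t|\le\nu$. Together with \eqref{eq:round}, this gives
\[
\E\bigl(\|\hat g\|^2-2\langle\varepsilon,\hat g\rangle\bigr)\le m\bigl(\|e_f\|^2_{L^2(\Pi)}+(4K+2\nu)\delta\bigr).
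\]
Applying \eqref{eq:max} conditionally on the covariates gives $\E(4\langle\varepsilon,\hat g\rangle-\|\hat g\|^2)\le8\nu^2H$. Adding this to twice the preceding inequality, we obtain
\begin{equation}\label{eq:sample}
\frac1m\E\|\hat g\|^2\le2\|e_f\|^2_{L^2(\Pi)}+(8K+4\nu)\delta+\frac{8\nu^2H}m.
\end{equation}

$\bullet$ Step 3: independent windows. Put $k=\lfloor m/q\rfloor\ge m/(2q)$. Let $h$ range over the $[0,1]$-valued functions $g_{f'}^2/(4K^2)$ with $f'\in\cV$, and define
\[
F(z_1,\dots,z_k)=\sup_h\Bigl(\int h\,d\Pi-\frac3k\sum_{i=1}^kh(z_i)\Bigr).
\]
The family is Borel in the network weights, so such suprema are universally measurable. Let the $Z_i$ and $Z_i'$ be independent with law $\Pi$, and let the $\xi_i$ be independent uniform signs. Jensen's inequality, the symmetry between $Z_i$ and $Z_i'$, and $h\ge h^2$ give
\begin{align*}
k\,\E F(Z_1,\dots,Z_k)&\le\E\sup_h\sum_i\bigl(h(Z_i')-3h(Z_i)\bigr)\\
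&=\E\sup_h\sum_i\Bigl(2\xi_i\bigl(h(Z_i')-h(Z_i)\bigr)-h(Z_i')-h(Z_i)\Bigr)\\
&\le2\,\E\sup_h\sum_i\bigl(2\xi_ih(Z_i)-h(Z_i)^2\bigr)\le4H.
\end{align*}
The last step is \eqref{eq:max} with $c=2$ and $\nu=1$.

$\bullet$ Step 4: dependent windows. Consider $k$ windows $S_t,S_{t+q},\dots,S_{t+(k-1)q}$. Replace them by independent draws from $\Pi$, one at a time, from last to first. The conditional law of each window given the earlier ones has expected total variation distance at most $\beta(q-N+1)$ from $\Pi$. Changing one argument changes $F$ by at most $3/k$. Each replacement therefore changes $\E F$ by at most $3\beta(q-N+1)/k$, and Step 3 gives
\[
\E F(S_t,S_{t+q},\dots,S_{t+(k-1)q})\le\frac{4H}k+3\beta(q-N+1).
\]
The first $kq$ windows split into $q$ such progressions. Take $h=\hat g^2/(4K^2)$ in the definition of $F$, and average over the progressions. Since $kq\ge m/2$ and $h\ge0$,
\[
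\E\|\hat g\|^2_{L^2(\Pi)}\le\frac6m\E\|\hat g\|^2+\frac{32K^2qH}m+12K^2\beta(q-N+1).
\]
Substitute \eqref{eq:sample}, and use \eqref{eq:round} to pass from $\hat g$ to $\hat e$ at a cost of $4K\delta$.\qed

\end{document}
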